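\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[lined,linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Nt}{\mathcal N^{[t]}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Incentivizing Returning Unknown Workers for Budget-Limited Crowdsensing: The Minimax Price of Truthfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crowdsensing platform can learn the sensing abilities of a huge crowd from the workers' contexts. When workers leave and return, however, a bid placed today changes which samples are collected, and hence the price offered to the same worker later. We determine the cost of removing this incentive completely. Suppose that the budget covers $T$ time slots and that each worker is available in at most $\tau$ of them, in any pattern and with varying costs. For every context metric and any fixed bound on the number of workers per slot, we characterize the minimax regret of exactly truthful mechanisms up to logarithmic factors. Regret is the money paid beyond the prices of an auction that knows all sensing abilities. For $\alpha$-H\"older abilities in $M$ dimensions there are three phases. Up to $\tau=T^{2\alpha/(2\alpha+M)}$, the regret is $T^{(\alpha+M)/(2\alpha+M)}$, as if costs were public. It then grows as $T^{1-\alpha/M}\tau^{\alpha/M}$ until it saturates at $T^{(2\alpha+M)/(3\alpha+M)}$. Our main mechanism explores adaptively, yet no worker's bids have any effect, direct or indirect, on its own later prices. A second mechanism runs in polynomial time, has regret independent of the size of the crowd, and is near-optimal for polylogarithmic $\tau$. The lower bound covers randomized mechanisms that are truthful only in expectation.
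\end{abstract}

\section{Introduction}\label{sec:intro}
A crowdsensing platform buys data from workers whose costs are private and whose sensing abilities are unknown. It needs an auction to elicit the former and a bandit algorithm to learn the latter. With a large crowd and a limited budget, it cannot afford to test the workers one by one.

Li, Chai, Yang, Hu and Duan~\cite{Li} addressed this by learning sensing ability as a H\"older function of a worker's context. For a fixed crowd and budget $B$, their \textit{Context-Aware CMAB-based Incentive} (CACI) mechanism has regret $\widetilde O(B^{(2\alpha+M)/(3\alpha+M)})$. For workers who join and depart over time, they obtain a bound of $O(B)$ and attribute the loss to the difficulty of incentivizing such workers. The true price of incentivizing on-line workers was thus left open.

The difficulty comes from workers who return. Truthfulness in~\cite{Li} is defined slot by slot, but a returning worker may, for example, overbid today so that its context stays unexplored and keeps an optimistic estimate. Discarding that worker's own samples does not remove its influence. Its bids determine which \emph{other} workers are sampled, those samples steer later exploration, and the effect can reach every estimate. The usual remedy is to explore without looking at bids, which means buying samples from workers who are plainly too expensive.

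In this paper, we show that the price of truthfulness is governed by $\tau$, the largest number of slots in which a single worker is available. With $T=\Theta(B)$ slots and a bounded number of workers per slot, the minimax regret is, up to logarithmic factors,
\begin{equation}\label{eq:phases}
\begin{cases}
T^{\frac{\alpha+M}{2\alpha+M}}, & \tau\le T^{\frac{2\alpha}{2\alpha+M}},\\[2pt]
T^{1-\frac{\alpha}{M}}\,\tau^{\frac{\alpha}{M}}, & T^{\frac{2\alpha}{2\alpha+M}}\le\tau\le T^{\frac{3\alpha}{3\alpha+M}},\\[2pt]
T^{\frac{2\alpha+M}{3\alpha+M}}, & \tau\ge T^{\frac{3\alpha}{3\alpha+M}}.
\end{cases}
\end{equation}
The first rate is optimal even with public costs, and the last has the exponent of off-line CACI. For Lipschitz abilities in two dimensions, the rates are $T^{3/4}$, $\sqrt{T\tau}$ and $T^{4/5}$, so each worker may return $\sqrt T$ times before truthfulness changes the exponent.

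Our main contributions are the following.
\begin{itemize}
\item We design an exactly truthful mechanism that attains (\ref{eq:phases}), and its analogue in every metric space, within a factor $O(n\ln^3(nT))$. Here $n$ bounds the number of workers in one slot. The total number of workers is unrestricted.
\item We design a polynomial-time mechanism that is within a factor $O(\sqrt\tau\ln^2T)$ of the same rate for every $n$.
\item We prove the matching lower bound for all mechanisms that are truthful in expectation.
\item We show that returning workers can prevent a truthful mechanism from using its savings to prolong the task, even when abilities are known. This explains a linear term in the regret of~\cite{Li}, and is why we count wasted money rather than unspent money.
\end{itemize}

Sec.~\ref{sec:related} reviews earlier work. Sec.~\ref{sec:model} gives the model, and Sec.~\ref{sec:base} the baseline and our estimates. The two mechanisms are designed and analyzed in Sec.~\ref{sec:view} and Sec.~\ref{sec:clear}. Sec.~\ref{sec:lower} contains the lower bounds, and Sec.~\ref{sec:con} concludes.

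\section{Related Work}\label{sec:related}
Budgeted bandit auctions for crowdsourcing were studied in \cite{Biswas,Gao}, where each worker is learned separately. We take from~\cite{Li} the use of a shared context space, the ranking by quality-to-bid ratio, and the baseline. Without incentives, rates like the first one in (\ref{eq:phases}) are familiar from bandits in metric spaces~\cite{KSU}.

For a fixed set of bidders, deterministic truthful bandit mechanisms suffer regret of order $T^{2/3}$ \cite{BSS,DK}. Randomization restores $\sqrt T$ when each bidder bids once~\cite{BKS}, but that result does not cover values that change over time~\cite{Nedelec}. With contexts, Zhang and Luo~\cite{ZL} obtain $\sqrt T$ regret under per-round truthfulness. Chen, Feng and Zhao~\cite{CFZ} obtain exact truthfulness at rate $T^{2/3}$ and approximate truthfulness at rate $\sqrt T$. They ask for payment rules that use adaptively collected evidence which the paid agent cannot steer. We construct such rules when workers share a context space.

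Bounded participation has been used to learn auctions from bids. Differential privacy gives approximate incentive guarantees \cite{Liu,Abernethy}. Huh and Kandasamy~\cite{HK} obtain an exact Nash equilibrium with regret of order $\sqrt{\tau T}$, assuming full-information feedback and an auxiliary mechanism that penalizes every lie by a fixed amount. We have bandit feedback and a continuum of costs, and our rate does not grow with $\tau$ throughout the first phase.

Several of our ingredients have precedents. Pricing a bidder from the other bidders' data is a standard idea; see~\cite{KN}. Keeping separate samples for successive levels of accuracy goes back to Auer~\cite{Auer}. Retaining all records that could matter after a bounded number of deletions appears in exact unlearning~\cite{Jayraj}. Our second mechanism uses rare random updates, as in~\cite{HK2}, and reads an agent's information only after its outcome is settled, as in impartial selection~\cite{FK}. Our lower bound uses the convexity of truthful utility~\cite{Rochet}. A related conflict between on-line allocation and multi-parameter types was shown in~\cite{DSS}.

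\section{System Model and Problem Description}\label{sec:model}
\subsection{System Model}
In each slot $t$, a set $\Nt$ of workers is available, with $K\le|\Nt|\le n$. Each worker is available in at most $\tau$ slots, which need not be consecutive. Worker $i\in\Nt$ has an observed context $s_i^{[t]}\in\mathcal S$ and a private cost $c_i^{[t]}$, and submits a bid $b_i^{[t]}$. Costs and bids lie in $[b_{min},b_{max}]$, where $0<b_{min}<b_{max}$.

The sets and contexts form the \emph{schedule}. The schedule and costs are arbitrary and fixed in advance, and the schedule is revealed slot by slot. As in~\cite{Li}, only bids are strategic. Unlike~\cite{Li}, we let a worker's cost change between visits. Our mechanisms cover constant costs as a special case, whereas the dependence on $\tau$ in our lower bounds uses varying costs. Workers are labeled in $\{1,\dots,nT\}$ by first appearance, and ties are broken by label.

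Let $x_i^{[t]}\in\{0,1\}$ indicate selection and let $p_i^{[t]}$ be the payment. The reward $y_i^{[t]}$ is Bernoulli with mean $\mu(s_i^{[t]})$. Rewards are independent, and only those of selected workers are observed. We regard the whole table of rewards as drawn in advance.

\begin{assumption}\label{as:lip}
$(\mathcal S,D)$ is a known totally bounded metric space. The unknown function $\mu:\mathcal S\to[\mu_{min},1]$ satisfies $|\mu(s)-\mu(s')|\le D(s,s')$, where $\mu_{min}\in(0,1/4]$ is known.
\end{assumption}

Let $H(\delta)$ be the largest size of a set of contexts with pairwise distances at least $\delta$. We assume $H(\bar\delta)\ge K+2$ for some fixed $\bar\delta\le1/4$. The H\"older model has $\mathcal S=[0,1]^M$ and $D(s,s')=L\|s-s'\|^\alpha$ with $0<\alpha\le1$, so that $H(\delta)=\Theta(\delta^{-M/\alpha})$. Hidden constants depend only on $K,b_{min},b_{max},\mu_{min},\bar\delta$, and in the H\"older model on $L,\alpha,M$.

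The utility of worker $i$ is $\sum_t(p_i^{[t]}-c_i^{[t]}x_i^{[t]})$.

\begin{definition}[Truthfulness]
A mechanism is \emph{truthful in expectation} if, for every schedule, every $\mu$ and every table of the other workers' bids, each worker maximizes its expected utility by bidding its cost in every slot. It is \emph{truthful} if this holds for every realization of the rewards and of the mechanism's coins.
\end{definition}

The second notion also rules out deviations that adapt to what a worker observes.

\begin{definition}[Individual Rationality]
A mechanism is \emph{individually rational} if $p_i^{[t]}\ge b_i^{[t]}x_i^{[t]}$ always holds.
\end{definition}

\subsection{Problem Formulation}
The task lasts $T=\lfloor B/(Kb_{max})\rfloor$ slots, the duration that the budget can guarantee. We assume $T\ge2$ and $1\le\tau\le T$. The mechanism knows $T$, $n$ and $\tau$. It must select at least $K$ workers in every slot, spend at most $B$, and be individually rational and truthful in expectation. Subject to this, it should pay as little as possible for the quality it receives, in the sense made precise next.

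Our mechanisms select exactly $K$ workers per slot and pay each at most $b_{max}$, so they always respect the budget. Sec.~\ref{ssec:stop} discusses running beyond slot $T$.

\section{Baseline Mechanism and Estimates}\label{sec:base}
\subsection{Baseline Mechanism and Regret}
We omit $t$ when the slot is clear and write $\mu_i=\mu(s_i)$. Given weights $v_i$, the rule $\mathsf{Auction}(v)$ selects the $K$ workers with the largest \emph{scores} $v_i-\ln b_i$. Each is paid its \emph{critical bid}, the supremum of the bids in $[b_{min},b_{max}]$ with which it would be selected. Any selection rule under which lowering a bid cannot turn a winner into a loser becomes truthful within the slot, and individually rational, with these payments~\cite{Myerson}.

The baseline of~\cite{Li} knows $\mu$ and uses $v_i=\ln\mu_i$. Let $z_i=\ln(\mu_i/c_i)$, and let $z_{(k)}$ be the $k$-th largest of these values, with $z_{(K+1)}=-\infty$ if $|\Nt|=K$. Define the \emph{gap} and the \emph{baseline price} of worker $i$ by
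\begin{equation}
\Delta_i=z_{(K)}-z_i,\qquad p_i^*=\min\{b_{max},\ \mu_ie^{-z_{(K+1)}}\}.
\end{equation}
The baseline pays $p_i^*$ to each worker it selects. Our regret is the expected overpayment under truthful bids:
\begin{equation}\label{eq:regret}
\mathsf{Regret}=\mathbb E\sum_{t=1}^T\sum_{i\in\Nt}\big(p_i^{[t]}-x_i^{[t]}p_i^{*[t]}\big).
\end{equation}
Suppose that $\rho=e^{z_{(K+1)}}$ is the same in all slots, as in the off-line model of~\cite{Li}, and that the cap $b_{max}$ does not bind. Then $\rho\cdot\mathsf{Regret}$ is the reward that the baseline would buy with the same money, minus the reward obtained.

Call a slot \emph{$\eta$-accurate} if every selected worker has $\Delta_i\le\eta$ and $p_i\le e^\eta p_i^*$. In our mechanisms, such a slot contributes at most $Kb_{max}\eta$ to (\ref{eq:regret}), and any slot contributes at most $Kb_{max}$. Our upper bounds therefore also hold for the total positive gap of the selected workers.

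All our bounds are expressed through
\begin{align}
w(\delta)&=\max\big\{\delta^{-1},\ \min\{\tau\delta,\ \delta^{-2}\}\big\},\\
\Psi(T,\tau)&=\sup_{0<\delta\le\bar\delta}\min\{T\delta,\ H(\delta)w(\delta)\}.
\end{align}
Informally, $w(\delta)$ is the cost of resolving one context to accuracy $\delta$. Ordinary exploration costs $\delta^{-1}$. Truthfulness adds the cheaper of two options: tolerate the error during all $\tau$ visits of one worker, or buy $\delta^{-2}$ samples whatever they cost.

\subsection{Partitions and Estimates}\label{ssec:est}
Both mechanisms have parameters $\delta_0\le\bar\delta$, $J\ge0$ and $\Lambda\ge1$. For \emph{levels} $r=0,\dots,J$, put
\begin{equation}
\delta_r=2^{-r}\delta_0,\quad \eps_r=\frac{6\delta_r}{\mu_{min}},\quad m_r=\Big\lceil\frac{\Lambda}{\delta_r^2}\Big\rceil .
\end{equation}
Assigning each context to its nearest point in a largest $\delta_r$-separated set partitions $\mathcal S$ into $H(\delta_r)$ \emph{cells} of diameter at most $2\delta_r$.

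A list of rewards from a level-$r$ cell $Q$ is \emph{complete} once it has $m_r$ entries. Its \emph{index} is then $u=\ln(\bar y+3\delta_r)$, where $\bar y$ is the mean of its first $m_r$ entries. The index is \emph{valid} if $0\le u-\ln\mu(s)\le\eps_r$ for all $s\in Q$.

\begin{lemma}\label{le:valid}
If membership in a list is always decided before the reward is seen, the list acquires an invalid index with probability at most $2e^{-2\Lambda}$.
\end{lemma}
\begin{proof}
The centered entries are martingale differences, which we pad with zeros if the list stays incomplete. By the Azuma--Hoeffding inequality, $\bar y$ is within $\delta_r$ of the average of the entries' means, except with probability $2e^{-2m_r\delta_r^2}$. That average is within $2\delta_r$ of $\mu(s)$. Hence $\mu(s)\le\bar y+3\delta_r\le\mu(s)+6\delta_r$.
\end{proof}

Each level-$0$ cell has one list. A slot is \emph{blind} if some available worker's level-$0$ list is incomplete. In a blind slot we select the first such worker and the first $K-1$ others, pay each $b_{max}$, and append the first worker's reward to that list. These choices depend only on the schedule. There are at most $H(\delta_0)m_0$ blind slots.

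Now consider a non-blind slot, and suppose that each cell has been given a list. Let $r'\le r$ be the largest level such that the lists of worker $i$'s cells at levels $0,\dots,r'$ are all complete. Let $u_i^r$ be the smallest of their indices. For $r\ge1$, call $i$ \emph{$r$-relevant} if $\Delta_i\le2\eps_{r-1}$.

\begin{lemma}\label{le:error}
Suppose that all indices are valid.
\begin{enumerate}
\item[(a)] $u_i^r\ge\ln\mu_i$, and $u_i^r-\eps_r\le u_i^{r+1}\le u_i^r$.
\item[(b)] Suppose that worker $i$'s level-$r$ list is complete for every $1\le r\le h$ for which $i$ is $r$-relevant. Then
\[u_i^h-\ln\mu_i\le\max\{\eps_h,\Delta_i/2\}.\]
If also $\Delta_i\ge0$, then $u_i^h-\ln c_i\le z_{(K)}+\eps_h$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), validity gives $u_i^r\ge\ln\mu_i$. If $u_i^{r+1}\ne u_i^r$, the lists up to level $r+1$ are complete, so $u_i^{r+1}<u_i^r\le\ln\mu_i+\eps_r\le u_i^{r+1}+\eps_r$.

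For (b), let $r\le h$ be the largest level at which $i$ is relevant, or $0$ if there is none. The lists up to level $r$ are complete, so the error is at most $\eps_r$. If $r<h$, then $i$ is not $(r+1)$-relevant and $\eps_r<\Delta_i/2$. The last claim follows from $z_i=z_{(K)}-\Delta_i$.
\end{proof}

\section{Our View-Based Mechanism}\label{sec:view}
\subsection{Mechanism Design}
A \emph{view} is a set $A\subseteq\{1,\dots,nT\}$ of workers whose bids are to be ignored. Let $a_r=(J-r+1)n$. For every level $r\ge1$, cell $Q$ and view $A$ with $|A|\le a_r$, we keep a list $\mathcal D_r(Q,A)$. The level-$0$ lists are shared. We write $u_i^r(A)$ for the estimate computed from the lists of $A$.

A view can record only samples that are actually bought, and their availability must not depend on the ignored bids. To arrange this, each slot designates one \emph{candidate} for exploration. Each view decides by a trial auction whether it wants the candidate's sample. The real auction is then tilted so that the candidate wins whenever it wins some trial.

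The trials must themselves ignore the past bids of the workers now present. View $A$ therefore runs its trial with the lists of $A\cup\Nt$, using only lower levels. The ignored set grows by at most $n$ per level, which explains the choice of $a_r$. \textbf{Algorithm}~\ref{alg:view} gives the details. A slot of \emph{mode} $\ell$ uses levels up to $\ell$ and supplies samples to level $\ell+1$.

\begin{algorithm}[htb!]
\For{$t=1,\dots,T$}{
\lIf{the slot is blind}{serve it as in Sec.~\ref{ssec:est} and go to the next slot}
Draw a mode $\ell\in\{0,\dots,J\}$ with probability $q_\ell=2^\ell/(2^{J+1}-1)$, and independently a uniform candidate $j\in\Nt$\;
For each view $V\supseteq\Nt$ with $|V|\le a_\ell$, set $v_i(V)=u_i^\ell(V)+4\eps_\ell\,\mathbb I(i=j)$ for $i\in\Nt$\;
Set $v_j=\max_Vv_j(V)$, and $v_i=\min_Vv_i(V)$ for $i\ne j$\;
Select and pay workers by $\mathsf{Auction}(v)$\;
\If{$\ell<J$}{
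Let $Q$ be the level-$(\ell+1)$ cell of $j$\;
\ForEach{$A$ with $|A|\le a_{\ell+1}$ and $A\cap\Nt=\emptyset$}{
\lIf{$j$ would win $\mathsf{Auction}(v(A\cup\Nt))$}{append $y_j^{[t]}$ to $\mathcal D_{\ell+1}(Q,A)$}
}}}
\caption{The view-based mechanism.}\label{alg:view}
\end{algorithm}

Every appended reward has been observed. Indeed, $|A\cup\Nt|\le a_{\ell+1}+n=a_\ell$, so this view takes part in the maximum and the minima. Passing from its weights to $v$ can only raise the candidate's score and lower the others.

\subsection{Regret Analysis}
Write $\Psi=\Psi(T,\tau)$. If $T\bar\delta\le n\Psi$, paying $b_{max}$ to the first $K$ workers in every slot already has regret $O(n\Psi)$, and we do that. Otherwise we choose two scales from the grid $\{2^{-k}\bar\delta:k\ge0\}$:
\begin{itemize}
\item $\delta_J$ is the smallest grid value with $T\delta_J>n\Psi$;
\item $\delta_0$ is the smallest grid value that is at least $\max\{\delta_J,\min\{\bar\delta,\tau^{-1/3}\}\}$.
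\end{itemize}
This determines $J$, and we set $\Lambda=(nJ+2)\ln(2nT)$. In this case $\Psi\ge H(\bar\delta)w(\bar\delta)\ge1$, so $\delta_J>1/T$ and $J\le\log_2T$.

\begin{theorem}\label{thm:view}
The view-based mechanism has regret $O\big(n\ln^3(nT)\,\Psi(T,\tau)\big)$.
\end{theorem}
\begin{proof}
Call a level-$r$ cell $Q$ \emph{ready} if $\mathcal D_r(Q,A)$ is complete for every $A$ with $|A|\le a_r$. The \emph{depth} $d$ of a non-blind slot is the largest $d\le J$ such that, for all $1\le r\le d$, every $r$-relevant worker has a ready level-$r$ cell at the start of the slot. The following two propositions are proved in Appendices~\ref{app:loss} and~\ref{app:wait}.

\begin{proposition}\label{prop:loss}
If all indices are valid, a slot of depth $d$ and mode $\ell$ is $8\eps_{\min\{d,\ell\}}$-accurate.
\end{proposition}

\begin{proposition}\label{prop:wait}
With probability at least $1-1/T$, all indices are valid and, for each $1\le r\le J$, the number of slots of depth $r-1$ is at most
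\[H(\delta_r)\Big(\frac{24n\Lambda}{\delta_r\delta_J}+nJ\tau\Big).\]
\end{proposition}

We have $\eps_{\min\{d,\ell\}}\le\eps_\ell+\eps_d\,\mathbb I(d<J)$. Since $q_\ell\le2^{\ell-J}$, we also have $\mathbb E\,\eps_\ell\le(J+1)\eps_J$. Including the blind slots and the failure event, the regret is at most a constant times
\begin{align}
&1+\frac{\Lambda H(\delta_0)}{\delta_0^2}+(J+1)T\delta_J\nonumber\\
&\quad+\sum_{r=1}^JH(\delta_r)\Big(\frac{n\Lambda}{\delta_J}+nJ\tau\delta_r\Big).\label{eq:sum}
\end{align}
By construction $T\delta_J\le2n\Psi$. Every $\delta\in[\delta_J/n,\bar\delta]$ satisfies $T\delta>\Psi$, and hence $H(\delta)w(\delta)\le\Psi$. We apply this at three scales.
\begin{itemize}
\item At $\delta_J/n$, it gives $H(\delta_r)\le H(\delta_J/n)\le\Psi\delta_J/n$.
\item For $r\ge1$ we have $\delta_r<\tau^{-1/3}$, so $H(\delta_r)\tau\delta_r\le\Psi$.
\item Either $\delta_0\ge\tau^{-1/3}$, so that $w(\delta_0)=\delta_0^{-2}$, or $\delta_0=\bar\delta$. In both cases $H(\delta_0)/\delta_0^2\le\Psi/\bar\delta$.
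\end{itemize}
Thus (\ref{eq:sum}) is $O\big(((J+1)\Lambda+n(J+1)^2)\Psi\big)$, as claimed.
\end{proof}

\subsection{Truthfulness and Individual Rationality}
\begin{theorem}\label{thm:viewtruth}
The view-based mechanism is truthful and individually rational. For every realization of the rewards and coins, a worker's selection and payment in a slot do not depend on its earlier bids.
\end{theorem}
\begin{proof}
Fix the schedule, the reward table and the coins. Blind slots and level-$0$ lists depend on no bids. We show by induction on $t$ that, for every view $A$, the lists of $A$ do not depend on the bids of workers in $A$.

A slot containing a worker of $A$ does not change the lists $\mathcal D_r(\cdot,A)$. In any other slot, the decision to append uses only the current bids, which come from outside $A$, and the lists of $A\cup\Nt$. By induction, the latter do not depend on the bids of $A$. The appended value is a fixed entry of the reward table. This completes the induction.

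Every view used to form $v$ contains $\Nt$. Hence $v$ does not depend on any bid of a worker now available. Each bid therefore affects its bidder's utility only in the slot where it is placed, and there bidding the cost is optimal. A selected worker's payment is at least its bid.
\end{proof}

This proof uses neither Assumption~\ref{as:lip} nor the bound $\tau$. Misjudging them affects only the regret.

\section{Our Clearance-Based Mechanism}\label{sec:clear}
The view-based mechanism keeps $(nT)^{O(n\ln T)}$ lists, and its bound grows with $n$. We now remove both drawbacks, at the price of a stronger dependence on $\tau$.

\subsection{Mechanism Design}
We keep one list per cell and let only a few random slots feed the coarse levels. The \emph{clearance} $\gamma_i$ of worker $i$ is the smallest mode of an earlier non-blind slot in which it was available, or $J$ if there is none. Lists of levels up to $\gamma_i$ will be unaffected by its bids.

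Each slot is settled in stages, as shown in \textbf{Algorithm}~\ref{alg:clear}. Stage $r$ decides on the workers who may not be judged by finer levels, and passes the remaining vacancies to the next stage. A bonus resolves close comparisons in favor of postponing the decision. In the last stage, the bonus encourages exploration instead.

\begin{algorithm}[htb!]
\For{$t=1,\dots,T$}{
\lIf{the slot is blind}{serve it as in Sec.~\ref{ssec:est} and go to the next slot}
Draw each mode $\ell<J$ with probability $q_\ell=2^{\ell-J}/\tau$, and otherwise take $\ell=J$\;
Set $f=\min\{\ell+1,J\}$ and $k_0=K$\;
Set $P_r=\{i\in\Nt:\gamma_i\ge r\}$ for $r\le f$, and $P_{f+1}=\emptyset$\;
Set $F_r=P_{r+1}$ for $r<f$, and let $F_f$ consist of the workers in $P_f$ whose level-$f$ list is incomplete\;
\For{$r=0,\dots,f$}{
Let $W_r$ be the $k_r$ workers of $P_r$ with the largest scores $u_i^r-\ln b_i+7\eps_r\,\mathbb I(i\in F_r)$\;
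Select $W_r\setminus P_{r+1}$, and set $k_{r+1}=|W_r\cap P_{r+1}|$\;
}
Pay each selected worker its critical bid\;
\lIf{$\ell<J$}{in order of labels, append each selected worker's reward to its level-$f$ list if that list is still incomplete}
}
\caption{The clearance-based mechanism.}\label{alg:clear}
\end{algorithm}

We always have $k_r\le|P_r|$ and $k_{f+1}=0$, so exactly $K$ workers are selected. As one bid varies, the rankings change at no more than $n(J+1)$ points. Given the cells, the mechanism thus runs in polynomial time.

\subsection{Regret Analysis}
Write $\Psi'=\Psi(T/\tau,1)$. If $T\bar\delta\le\tau\Psi'$, we again pay $b_{max}$ to the first $K$ workers throughout. Otherwise let $\delta_0=\bar\delta$, let $\delta_J$ be the smallest grid value with $T\delta_J>\tau\Psi'$, and set $\Lambda=2\ln(2T)$. As before,
\begin{equation}\label{eq:tune}
T\delta_J\le2\tau\Psi',\quad H(\delta_J)\le\Psi'\delta_J\le T,\quad J\le\log_2T.
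\end{equation}

\begin{theorem}\label{thm:clear}
For every $n$, the clearance-based mechanism has regret
\[O\big(\tau\,\Psi(T/\tau,1)\ln^2T\big)\le O\big(\sqrt\tau\,\Psi(T,1)\ln^2T\big).\]
In the H\"older model, the first bound is $\widetilde O\big(\tau^{\frac{\alpha}{2\alpha+M}}T^{\frac{\alpha+M}{2\alpha+M}}\big)$.
\end{theorem}
\begin{proof}
Here the depth of a non-blind slot is the largest $d\le J$ such that, for all $1\le r\le d$, every $r$-relevant worker with $\gamma_i\ge r$ has a complete level-$r$ list. Let $\gamma$ be the smallest clearance among the $K+1$ workers with the largest $z_i$, or among all workers if there are only $K$. Both $d$ and $\gamma$ are determined before the mode is drawn. The next two propositions are proved in Appendix~\ref{app:clear}.

\begin{proposition}\label{prop:closs}
If all existing indices are valid, the slot is $32\eps_h$-accurate, where $h=\min\{d,\gamma,\ell\}$.
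\end{proposition}

\begin{proposition}\label{prop:cprog}
If all existing indices are valid and $\ell=d<\gamma$, the slot adds an entry to an incomplete list of level $d+1$.
\end{proposition}

There are at most $(J+1)T$ lists. By Lemma~\ref{le:valid}, slots in which some index is invalid contribute $O(1)$ to the regret. For the other non-blind slots we use
\[\eps_h\le\eps_\ell+\eps_\gamma+\eps_d\,\mathbb I(d<\gamma).\]
For $r<J$ we have $q_r\eps_r=\eps_J/\tau$. The best $K+1$ workers of a slot do not depend on the coins, so $\mathbb P(\gamma=r)\le(K+1)\tau q_r$. The first two terms therefore sum to $O((J+1)T\delta_J)$ in expectation.

Level $r$ receives at most $H(\delta_r)m_r$ entries. By Proposition~\ref{prop:cprog}, the expected number of slots with valid indices and $d=r-1<\gamma$ is at most $H(\delta_r)m_r/q_{r-1}$. The third term thus contributes at most
\[\sum_{r=1}^J\frac{\eps_{r-1}H(\delta_r)m_r}{q_{r-1}}=O\Big(\frac{J\tau\Lambda H(\delta_J)}{\delta_J}\Big).\]
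Blind slots cost $O(\Lambda H(\delta_J))$. The first bound now follows from (\ref{eq:tune}). For the second, put $\delta'=\delta/\sqrt\tau$ and note that $\min\{T\delta,\tau H(\delta)/\delta\}\le\sqrt\tau\min\{T\delta',H(\delta')/\delta'\}$.
\end{proof}

\subsection{Truthfulness and Individual Rationality}
\begin{theorem}\label{thm:cleartruth}
The clearance-based mechanism has all the properties stated in Theorem~\ref{thm:viewtruth}.
\end{theorem}
\begin{proof}
Fix the schedule, rewards and coins, and hence all clearances. A list of level $r\ge1$ changes only in slots of mode $r-1$, which consult only levels up to $r$. By induction on time, lists of levels up to $g$ do not depend on bids placed in blind slots or in slots of mode at least $g$. Worker $i$'s selection is decided by stage $\min\{\gamma_i,f\}$. Its selection and critical bid are therefore independent of its earlier bids.

It remains to check monotonicity within a slot. The number $k_{r+1}$ cannot decrease when $k_r$ increases, or when a member of $P_{r+1}$ moves up in the ranking. If $i$ lowers its bid, it thus faces at least as many vacancies at its own stage, with a rank that is no worse. Critical payments complete the proof.
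\end{proof}

\section{Lower Bounds}\label{sec:lower}
Both mechanisms make a worker's prospects independent of its own history. We first show that this is essentially necessary.

Fix the schedule, $\mu$ and the other workers' bids. Let $X_k(\mathbf h,b)$ be the probability that a given worker is selected at its $k$-th visit, when its earlier bids are $\mathbf h$ and its current bid is $b$.

\begin{lemma}\label{le:history}
If the mechanism is truthful in expectation, then $X_k(\mathbf h,b)\ge X_k(\mathbf h',b')$ for all $\mathbf h,\mathbf h'$ and all $b<b'$.
\end{lemma}
\begin{proof}
Let $U(\mathbf c)$ be the worker's expected utility when it truthfully bids the cost vector $\mathbf c$. By truthfulness, $U$ is a maximum of affine functions, one for each bid vector. As a function of $c_e$ alone it is convex and Lipschitz, with subgradient $-X_e(c_1,\dots,c_{e-1},c_e)$. The effect on $U$ of changing $c_e$ is an integral of this subgradient, so it does not depend on later coordinates.

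Change the first $k-1$ coordinates from $\mathbf h$ to $\mathbf h'$ one at a time. For fixed later costs $\mathbf g$, we find that $U(\mathbf h,b,\mathbf g)-U(\mathbf h',b,\mathbf g)$ does not depend on $b$. Thus $-X_k(\mathbf h,\cdot)$ and $-X_k(\mathbf h',\cdot)$ are subgradients of the same convex function of one variable, which gives the inequality.
\end{proof}

\subsection{The Minimax Regret}
\begin{theorem}\label{thm:lower}
Let $n\ge K+2$. Every individually rational mechanism that selects at least $K$ workers per slot has regret $\Omega(\Psi(T,1))$ on some instance. If it is truthful in expectation, it has regret $\Omega(\Psi(T,\tau))$ on some instance.
\end{theorem}
\begin{proof}
Fix $\delta\le\bar\delta$. For a length $\lambda\le T$, the schedule begins with
\[G=\min\{\lfloor H(\delta)/(K+2)\rfloor,\ \lfloor T/\lambda\rfloor\}\ge1\]
blocks of $\lambda$ slots. Each block has its own $K+2$ points of a $\delta$-separated set, and each of its slots has one worker at each of these points. Every remaining slot has $K$ new workers of cost $b_{max}$, and so has nonnegative regret.

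Let $c=(b_{min}+b_{max})/2$. We use two versions of the construction.
\begin{itemize}
\item \textbf{New workers.} Every slot has new workers, $\lambda=\min\{T,\lceil\delta^{-2}/54\rceil\}$, and $\theta=0$.
\item \textbf{Returning workers.} The same workers fill a whole block, $\lambda=\min\{\tau,\lfloor\delta^{-3}\rfloor\}$, and $\theta=\min\{c\delta,c-b_{min}\}$.
\end{itemize}
Each block has $2K+5$ configurations. In the \emph{plain} one, all workers have ability $1/2$ and cost $c$. In each of the others, one point is exceptional throughout the block. It is either \emph{expensive}, with ability $1/2$ and cost $b_{max}$, or \emph{poor}, with ability $1/2-\delta$ and cost $c-\theta$. Any choice of configurations satisfies Assumption~\ref{as:lip} with
\[\mu(s)=\tfrac12-\max\big(\{0\}\cup\{\delta-D(s,s'):s'\text{ is poor}\}\big).\]

In every configuration, at least $K+1$ workers have ability-to-cost ratio $1/(2c)$ and none has more. Hence $p_i^*=2c\mu_i$. By individual rationality, each selection adds at least $c_i-p_i^*$ to the regret. This equals $0$ at an ordinary point and $b_{max}-c$ at an expensive point, and is at least $c\delta$ at a poor point. The following is proved in Appendix~\ref{app:block}.

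\begin{proposition}\label{prop:block}
Whatever the configurations of the other blocks, some configuration of a given block makes its expected regret $\Omega(\lambda\delta)$. Truthfulness in expectation is needed only for returning workers.
\end{proposition}

Choose the configurations independently and uniformly. Since every block's regret is nonnegative, the average regret is
\[\Omega(G\lambda\delta)=\Omega\big(\min\{T\delta,\ H(\delta)\lambda\delta\}\big).\]
For new workers this is $\Omega(\min\{T\delta,H(\delta)/\delta\})$. For returning workers it is $\Omega(\min\{T\delta,H(\delta)\tau\delta,H(\delta)/\delta^2\})$. Taking the larger bound and optimizing $\delta$ proves the theorem.
\end{proof}

\begin{corollary}\label{cor:main}
For $n\ge K+2$ and either notion of truthfulness, the minimax regret is at least $\Omega(\Psi(T,\tau))$ and at most
\[O\big(\min\{n\ln^3(nT),\ \sqrt\tau\ln^2T\}\,\Psi(T,\tau)\big).\]
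In the H\"older model, $\Psi(T,\tau)$ has the order given in (\ref{eq:phases}). For $k$ unrelated contexts with $K+2\le k\le T$, it has order
\[\sqrt{kT}+\min\{k\tau^{2/3},\ k^{1/3}T^{2/3}\}.\]
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:view}--\ref{thm:lower}. In the H\"older model, $H(\delta)$ times each of $\delta^{-1}$, $\tau\delta$ and $\delta^{-2}$ is, up to constants, a nonincreasing power of $\delta$. Balancing these three against $T\delta$ gives the three rates $R_1,R_2,R_3$ in (\ref{eq:phases}). Hence $\Psi=\Theta(\max\{R_1,\min\{R_2,R_3\}\})$. Unrelated contexts have pairwise distance $1$, and the last formula follows by substituting $H(\delta)=k$.
\end{proof}

\subsection{Spending the Remaining Budget}\label{ssec:stop}
In~\cite{Li}, a mechanism serves consecutive slots until it stops for good, and regret compares total rewards. Money left unspent then counts as a loss. With returning workers, this loss can be linear for a reason unrelated to learning.

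\begin{theorem}\label{thm:stop}
Let $\tau\ge2$ and $m=(K+1)\lceil(T+1)/(\tau-1)\rceil$, and let all abilities be equal and known. Consider a mechanism that selects at least $K$ workers per slot until it stops for good, never spends more than $B$, and is individually rational and truthful in expectation. There is an instance with $n=K+1$ on which it serves at most $T+m$ slots, while the baseline serves at least $\lfloor(T-m)b_{max}/b_{min}\rfloor$.
\end{theorem}
\begin{proof}
Fill each of the first $T+1$ slots with $K+1$ workers of cost $b_{min}$, using $m$ workers at most $\tau-1$ times each. In each of the next $m$ slots, a different one of them returns together with $K-1$ new workers, all at cost $b_{max}$. Every later slot has $K+1$ new workers of cost $b_{min}$. The baseline pays $Kb_{max}$ in the $m$ return slots and $Kb_{min}$ in the others, which gives its bound.

In a return slot, the returning worker is selected exactly when the mechanism is still running. Raise all of that worker's earlier bids to $b_{max}$ and lower its current bid. By Lemma~\ref{le:history}, the probability of running in this slot does not decrease. The new probability is at most that of running in the preceding slot under the raised bids.

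Apply this step to the return slots from last to first. The probability of serving slot $T+m+1$ is then at most that of serving slot $T+1$ when all bids so far equal $b_{max}$. The latter is zero because $(T+1)Kb_{max}>B$.
\end{proof}

For a large enough constant $\tau$, a mechanism selecting $K$ workers per slot thus collects $\Omega(B)$ less reward than the baseline. The obstruction weakens if each worker's visits lie within $\tau$ consecutive slots. One can then run either of our mechanisms with horizon $\lceil B/(Kb_{min})\rceil$, and serve slot $t$ only if the spending through slot $t-\tau$ is at most $B-\tau Kb_{max}$. No available worker can influence this test. It keeps the spending within $B$ and leaves at most $\tau Kb_{max}$ unspent.

\section{Conclusion}\label{sec:con}
We have characterized the regret of truthful context-aware crowdsensing in terms of how often a worker may return. Exploration can respond to bids without letting any worker affect its own future prices. For a bounded number of workers per slot, this costs only logarithmic factors until $\tau$ reaches a polynomial threshold.

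Some questions remain. When $n$ and $\tau$ both grow polynomially, our bounds differ by a factor of about $\min\{n,\sqrt\tau\}$. The mechanism that is near-optimal for all $\tau$ takes quasi-polynomial time for fixed $n$. We have also assumed that workers cannot misreport their identities, contexts or availability.

\appendices

\section{Proof of Proposition~\ref{prop:loss}}\label{app:loss}
Let $h=\min\{d,\ell\}$. Every view $V$ used in the slot has $|V|\le a_\ell\le a_r$ for all $r\le h$. By the definition of depth, Lemma~\ref{le:error}(b) applies at level $h$ to every worker in every such view. Also $u_i^\ell(V)\le u_i^h(V)$, and the bonus is at most $4\eps_h$. Hence the error $e_i=v_i-\ln\mu_i$ satisfies
\begin{equation}\label{eq:ei}
0\le e_i\le\max\{\eps_h,\Delta_i/2\}+4\eps_h.
\end{equation}
Every worker's score is at least its $z_i$. A selected worker therefore has score at least $z_{(K)}$, which means $\Delta_i\le e_i$. Substituting this into (\ref{eq:ei}) gives $\Delta_i\le e_i\le8\eps_h$.

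If $|\Nt|=K$, then $p_i=p_i^*=b_{max}$. Otherwise, at least $K$ workers other than $i$ have scores at least $z_{(K+1)}$, so $\ln p_i\le v_i-z_{(K+1)}$. Together with $p_i\le b_{max}$, this yields $\ln p_i\le\ln p_i^*+e_i$. \qed

\section{Proof of Proposition~\ref{prop:wait}}\label{app:wait}
Consider a slot of depth $r-1<J$. Let $j^*$ be the first $r$-relevant worker whose level-$r$ cell $Q$ is not ready. We say that the slot \emph{waits for} $Q$. This is determined before the slot's coins are drawn. Call the slot \emph{successful} if its mode is $r-1$ and its candidate is $j^*$. Given the past, this has probability at least $q_{r-1}/n$.

Suppose that all indices are valid and the slot is successful. In every trial auction, the candidate's score is at least
\[z_{(K)}-2\eps_{r-1}+4\eps_{r-1}.\]
By Lemma~\ref{le:error}(b) with $h=r-1$, every other worker with $\Delta_i\ge0$ has score at most $z_{(K)}+\eps_{r-1}$. At most $K-1$ workers have a negative gap, so the candidate wins every trial. Its reward is thus appended to $\mathcal D_r(Q,A)$ for every $A$ with $|A|\le a_r$ that is disjoint from $\Nt$.

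Let $Z_r=\lceil2nm_r/q_{r-1}\rceil$. Fix $r$, $Q$ and $A$, and consider the slots that wait for $Q$ and contain no worker of $A$. By comparison with a binomial variable and the Chernoff bound, the probability that there are at least $Z_r$ of them and fewer than $m_r$ of the first $Z_r$ succeed is at most $e^{-m_r/4}\le e^{-4\Lambda}$.

Only cells containing a scheduled context matter. The number of triples $(r,Q,A)$, including level $0$, is therefore at most
\[(J+1)\,nT\,(nT+1)^{nJ}\le(2nT)^{nJ+2}=e^\Lambda.\]
By Lemma~\ref{le:valid} and a union bound, with probability at least $1-3e^{-\Lambda}\ge1-1/T$, all indices are valid and none of these shortfalls occurs.

On this event, suppose that $Z_r+a_r\tau$ slots have waited for $Q$. The workers of any view with $|A|\le a_r$ appear in at most $a_r\tau$ of them. At least $Z_r$ remain, so $\mathcal D_r(Q,A)$ is complete. Thus $Q$ is ready, and no later slot waits for it.

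Finally, $q_{r-1}\ge\delta_J/(4\delta_r)$ and $m_r\le2\Lambda/\delta_r^2$ give $Z_r\le24n\Lambda/(\delta_r\delta_J)$. Since $a_r\le nJ$, summing over the $H(\delta_r)$ cells proves the claim. \qed

\section{Proofs of Propositions~\ref{prop:closs} and~\ref{prop:cprog}}\label{app:clear}
Assume that all existing indices are valid, and write $\zeta_i^r=u_i^r-\ln b_i$. By the \emph{best} workers we mean those with the largest $z_i$.

\begin{lemma}\label{le:early}
Under truthful bids, no worker is selected at a stage $r$ with $r\le d$, $r<\gamma$ and $r<f$.
\end{lemma}
\begin{proof}
The best $K$ workers belong to $P_{r+1}=F_r$, so their scores are at least $z_{(K)}+7\eps_r$. A worker in $P_r\setminus P_{r+1}$ has clearance $r<\gamma$. It is therefore not among the best $K$, and its gap is nonnegative. By Lemma~\ref{le:error}(b), its score is at most $z_{(K)}+\eps_r$. Since $k_r\le K$, it is not in $W_r$.
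\end{proof}

\begin{lemma}\label{le:beaten}
For arbitrary current bids, suppose that $i\in P_r$ and that at least $k_r$ workers $j\in P_r$ satisfy $\zeta_j^r>\zeta_i^r+16\eps_r$. Then $i$ is not selected.
\end{lemma}
\begin{proof}
We use downward induction on $r$. Since the bonus is at most $7\eps_r$, every $j\in W_r$ has $\zeta_j^r>\zeta_i^r+9\eps_r$. Thus $i\notin W_r$, which settles the case $i\notin P_{r+1}$. Otherwise, by Lemma~\ref{le:error}(a), the $k_{r+1}$ workers $j\in W_r\cap P_{r+1}$ satisfy
\[\zeta_j^{r+1}\ge\zeta_j^r-\eps_r>\zeta_i^r+8\eps_r\ge\zeta_i^{r+1}+16\eps_{r+1},\]
and the induction hypothesis applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:closs}]
Let $i$ be selected. By Lemma~\ref{le:early}, $i\in P_h$. The best $K$ workers also lie in $P_h$, and they have $\zeta_j^h\ge z_{(K)}$. Lemma~\ref{le:beaten} therefore gives $\zeta_i^h\ge z_{(K)}-16\eps_h$. With $e_i=u_i^h-\ln\mu_i$, this reads $\Delta_i\le e_i+16\eps_h$. Lemma~\ref{le:error}(b) gives $e_i\le\max\{\eps_h,\Delta_i/2\}$. Hence $e_i\le16\eps_h$ and $\Delta_i\le32\eps_h$.

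The price bound is trivial if $|\Nt|=K$. Otherwise, $K$ workers of $P_h$ other than $i$ have $\zeta_j^h\ge z_{(K+1)}$. By Lemma~\ref{le:beaten}, every bid $b$ with which $i$ is selected satisfies
\[\ln b\le u_i^h-z_{(K+1)}+16\eps_h\le\ln\mu_i-z_{(K+1)}+32\eps_h.\]
Since also $p_i\le b_{max}$, we get $\ln p_i\le\ln p_i^*+32\eps_h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cprog}]
Since $d<\gamma\le J$, we have $f=d+1$, and Lemma~\ref{le:early} gives $k_f=K$. By the definition of depth, $F_f$ contains an $f$-relevant worker. Its score at stage $f$ is at least
\[z_{(K)}-2\eps_d+7\eps_f=z_{(K)}+3\eps_f.\]
By Lemma~\ref{le:error}, a worker in $P_f\setminus F_f$ with a nonnegative gap has score $\zeta_i^f\le\zeta_i^d\le z_{(K)}+2\eps_f$. At most $K-1$ workers have a negative gap, so $W_f$ must meet $F_f$. A worker with an incomplete level-$f$ list is thus selected, and that list receives an entry.
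\end{proof}

\section{Proof of Proposition~\ref{prop:block}}\label{app:block}
In the plain configuration, some point $s$ of the block is selected at least $\lambda K/(K+2)\ge\lambda/3$ times in expectation. Let $\mu^0$ be the ability function when the block is plain, and $\mu^1$ the one when $s$ is poor. Up to the end of the block, they differ on no scheduled context other than $s$, and $s$ does not appear before the block.

Fix a table of bids and a slot of the block. Suppose that under $\mu^0$, the expected number of earlier selections at $s$ is at most $\delta^{-2}/54$. The Kullback--Leibler divergence between Bernoulli variables with means $1/2$ and $1/2-\delta$ is $-\frac12\ln(1-4\delta^2)\le3\delta^2$. By the chain rule, the divergence between the two histories is at most $1/18$. By Pinsker's inequality,
\begin{equation}\label{eq:tv}
\big|\mathbb P_{\mu^0}(s\text{ is selected})-\mathbb P_{\mu^1}(s\text{ is selected})\big|\le\tfrac16
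\end{equation}
in that slot.

\textbf{New workers.} The plain and poor configurations have the same bids, and there are at most $\lambda-1\le\delta^{-2}/54$ earlier selections at $s$. Summing (\ref{eq:tv}) over the block shows that the poor point is selected at least $\lambda/6$ times in expectation. The regret of the block is at least $c\lambda\delta/6$.

\textbf{Returning workers.} Let $Y$ be the expected number of selections at $s$ during the block when $s$ is expensive. If $Y>\delta^{-2}/54$, that configuration has regret $\Omega(\delta^{-2})$, which is $\Omega(\lambda\delta)$ because $\lambda\le\delta^{-3}$.

Suppose instead that $Y\le\delta^{-2}/54$. Consider the worker at $s$, and use superscripts $0$ and $1$ for the two ability functions. Let $\mathbf h_{\rm exp}$, $\mathbf h_{\rm poor}$ and $\mathbf h_{\rm plain}$ be its constant bid histories with values $b_{max}$, $c-\theta$ and $c$. For each visit $k\le\lambda$,
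\begin{align*}
X_k^1(\mathbf h_{\rm poor},c-\theta)
&\ge X_k^1(\mathbf h_{\rm exp},c-\theta/2)\\
&\ge X_k^0(\mathbf h_{\rm exp},c-\theta/2)-\tfrac16\\
&\ge X_k^0(\mathbf h_{\rm plain},c)-\tfrac16.
\end{align*}
The first and last inequalities follow from Lemma~\ref{le:history}, since $\theta>0$. The middle one is (\ref{eq:tv}). It applies because, under $\mu^0$ and the history $\mathbf h_{\rm exp}$, the run before visit $k$ coincides with that of the expensive configuration. Summing over $k$, the poor point is again selected at least $\lambda/6$ times in expectation, and the regret of the block is at least $c\lambda\delta/6$. \qed

\end{document}
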